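\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\br}{\mathbb{R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\h}{\mathbf h}
\newcommand{\g}{\mathbf g}
\newcommand{\cc}{\mathbf c}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}

\title{\LARGE \bf Randomized Hessian Updates Beat Every Deterministic\\ Schedule in Interior-Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear optimization over a convex set in $\br^d$ with a $\nu$-self-concordant barrier. One round evaluates $b$ gradients or Hessian-vector products, so a full Hessian takes $n=d/b$ rounds and classical path-following takes $\tO(n\sqrt\nu)$ rounds. We give a randomized Newton-type method that takes $\tO(n+\sqrt{n\nu})$ rounds for every self-concordant barrier. For $b\le d/\nu$ this is optimal up to logarithmic factors. We also prove that, for large batches, every deterministic method needs $\Omega(n^{2/3}\sqrt\nu/\log n)$ rounds, however it reuses or updates its Hessians. Randomization therefore gives a polynomial speedup in black-box interior-point methods.
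\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the convex program
\begin{equation}\label{prob:main}
c^* \ = \ \inf_{\x\in Q}\ \cc^\top\x,
\end{equation}
where $Q\subset\br^d$ is open, bounded and convex, and is accessed through a $\nu$-self-concordant barrier $F$. Linear, second-order cone and semidefinite programs are standard examples. Path-following methods solve~\eqref{prob:main} in $O(\sqrt\nu\log(\nu/\epsilon))$ Newton steps~\cite{NN94,Nes18}, and each step needs a new Hessian.

Shamanskii's remedy for expensive Hessians is to keep each one for several iterations~\cite{Sha67}. Adler, Hu and Lin~\cite{AHL20} developed this idea for composite problems as an alternative to sketching, and named interior-point methods with better complexity as a direction for further work. To compare the two approaches, we charge for curvature by the column. In one round, a method may evaluate $b$ gradients or Hessian-vector products. A gradient step then costs one round and a Hessian costs $n=d/b$ rounds. We ask:
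\begin{quote}
\textit{How many rounds does an interior-point method need, and can a deterministic rule for reusing curvature be the best one?}
\end{quote}
We prove three results.
\begin{itemize}
\item A self-concordant function with initial gap $\Delta$ can be minimized in $\tO(\Delta+n)$ rounds. Damped Newton steps give the product $O(\Delta n)$.
\item Problem~\eqref{prob:main} can be solved in $\tO(n+\sqrt{n\nu})$ rounds. For $n\ge\nu$ this matches a lower bound of $\Omega(n)$.
\item Deterministic methods need $\Omega(n^{2/3}\sqrt\nu/\log n)$ rounds when $b$ is large. For $n=\nu$ this is $\nu^{7/6}$ against $\nu$, up to logarithms, so the second question has a negative answer.
\end{itemize}

\textbf{Related works:} Global bounds for Shamanskii-type (``lazy'') methods under a Lipschitz Hessian appear in~\cite{DCJ23,CLLZ26}. For convex functions in that class, Zhang et al.~\cite{ZCLZ26} obtain nearly matching deterministic bounds. In interior-point methods, partial updating goes back to Karmarkar~\cite{Kar84}, and quasi-Newton steps are analyzed in~\cite{GS22}. Both use the structure of linear programs. The closest black-box result is due to Vladu~\cite{Vla23}, who solves well-conditioned problems with $\tO(\sqrt{d\nu})$ sequential gradient queries when the barrier is \emph{strongly} self-concordant. Cutting-plane methods~\cite{LSW15} use $\tO(d)$ sequential queries. For general barriers, the best bound we know from this literature is thus $\tO(\min\{d,n\sqrt\nu\})$ rounds. The Newton sketch~\cite{PW17} works in a different model, with access to a square root of the Hessian.

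Our method uses the heavy ball~\cite{Pol64} and randomized Nystr\"om approximation~\cite{HMT11,FTU23}. Determinant potentials for learning a preconditioner appear in~\cite{DH07,Vla23}. The new ingredient is a rule for discarding curvature that is paid for by lost kinetic energy. Our lower bounds build on resisting oracles and chain functions~\cite{NY83,CDHS20,ZCLZ26}, on hiding directions from parallel queries~\cite{Nem94}, and on the Wishart argument of~\cite{BHSW20}.

\textbf{Organization:} Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:alg} describes the methods, and Section~\ref{sec:results} states the bounds. Section~\ref{sec:concl} records what remains open. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation:} We write $\|\h\|_B^2=\h^\top B\h$ for $B\succeq0$, and $\|\cdot\|$ for the Euclidean and spectral norms. Primes on a multivariate function denote derivatives along a line with direction $\h$. The letter $C$ denotes absolute constants, and $\tO$ hides logarithmic factors, including $\log(1/\epsilon)$.

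\textbf{Self-concordance:} A convex $C^3$ function $f$ on an open convex set is \emph{self-concordant with constant $a$} if it tends to $+\infty$ at the boundary and $|f'''|\le a(f'')^{3/2}$. The default is $a=2$, and multiplying by $a^2/4$ restores it. Sums and affine substitutions preserve the property. A self-concordant $F$ is a \emph{$\nu$-self-concordant barrier} if also $(F')^2\le\nu F''$. Put $\|\h\|_\x=\|\h\|_{\nabla^2f(\x)}$, $\omega(r)=r-\log(1+r)$ and
\[
D(\y,\x)=f(\y)-f(\x)-\nabla f(\x)^\top(\y-\x).
\]
We use the following standard facts~\cite[Sec.~5.1]{Nes18}. First,
\begin{equation}\label{eq:lower}
D(\y,\x)\ge\omega(\|\y-\x\|_\x)\ge\tfrac12\|\y-\x\|_\x-\tfrac14 .
\end{equation}
Second, $\y$ is in the domain if $\|\y-\x\|_\x<1$, and $\|\y-\x\|_\x\le1/2$ implies
\begin{equation}\label{eq:dikin}
D(\y,\x)\le\|\y-\x\|_\x^2,\quad \tfrac12\|\h\|_\x\le\|\h\|_\y\le2\|\h\|_\x .
\end{equation}
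Third, for $r\ge0$ and $0\le s\le1/2$,
\begin{equation}\label{eq:young}
sr\le\omega(r)+s^2 .
\end{equation}

\textbf{Oracle and objective:} Fix an integer $1\le b\le d$ and let $n=d/b$.
\begin{definition}
A \emph{query} to $f$ is a pair $(\x,\h)$. The answer is $(f(\x),\nabla f(\x),\nabla^2f(\x)\h)$, or a report that $\x$ is outside the domain. A \emph{round} consists of at most $b$ queries, chosen from the answers of earlier rounds. Other computation is not counted.
\end{definition}
\begin{assumption}\label{as:main}
$F$ is a $\nu$-self-concordant barrier for $Q$, with $\nu\ge1$. We are given $\nu$, $\cc\ne0$ and a point $\x_0$ with $\|\nabla F(\x_0)\|^*_{\x_0}\le1/8$, where $\|\cdot\|_\x^*$ is the dual norm.
\end{assumption}

This is the usual start near the analytic center. Our lower bounds hold even when $\x_0$ is the exact center.
\begin{definition}
For $\epsilon\in(0,1/2]$, a point $\x\in Q$ is an \emph{$\epsilon$-solution} if $\cc^\top\x-c^*\le\epsilon(\cc^\top\x_0-c^*)$.
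\end{definition}

\section{Algorithm}\label{sec:alg}
\subsection{Heavy ball with sketched mass}
Let $f$ be self-concordant with positive definite Hessian. The method keeps a point $\x$, a velocity $\w$ and a mass matrix $M$. The mass is a fixed matrix $M_0\succ0$ plus stored low-rank blocks taken from earlier Hessians.

Write $H=\nabla^2f(\x)$. An iteration draws $Y_0\in\br^{d\times b}$ with independent $N(0,M^{-1})$ columns and forms
\begin{equation}\label{eq:sketch}
\begin{aligned}
Z&=[(M^{-1}H)^qY_0,\ \w],\\
\widehat H&=HZ(Z^\top HZ)^\dagger Z^\top H,\\
\kappa&=\text{the $b$-th largest eigenvalue of }M^{-1}\widehat H.
\end{aligned}
\end{equation}
This takes $q+2$ rounds, which also return $f(\x)$ and $\nabla f(\x)$. For a time step $\tau\ge0$, define
\begin{equation}\label{eq:step}
\begin{aligned}
B(\tau)&=4\tau^2\widehat H,\\
\w(\tau)&=(M+B(\tau))^{-1}(M\w-\tau\nabla f(\x)),\\
e(\tau)&=\big(\|\w(\tau)-\w\|_M^2+\|\w(\tau)\|_{B(\tau)}^2\big)^{1/2}.
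\end{aligned}
\end{equation}
Let $\eta=1/60$ and $\bar\tau=(48\kappa)^{-1/2}$. If $e(\bar\tau)\le\eta$, we take the \emph{full} step $\tau=\bar\tau$. Otherwise we take a \emph{short} step, which is any $\tau<\bar\tau$ with $\eta/2\le e(\tau)\le\eta$. Since $e$ is continuous and $e(0)=0$, bisection finds one without queries. The block $B(\tau)$ is stored until the velocity exceeds $\eta$ in its seminorm.

Each event makes progress. A full step raises $\log\det M$ by $\Omega(b)$. A short step or a discarded block lowers the energy $f(\x)+\frac12\|\w\|_M^2$ by $\Omega(1)$. Discarding also keeps outdated curvature from holding the iterates back.

Algorithm~\ref{alg:inner} uses the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
K=\lceil C(\Delta+n)\log(2\chi\Delta)\rceil,\quad S=\lceil7\log(12\Delta)\rceil,\\
q=\lceil3\log_2(2dSK/p)\rceil,
\end{gathered}
\end{equation}
with $C$ sufficiently large. Here $\Delta$ bounds the initial gap, $\chi$ bounds a condition number, and $p$ is the failure probability.

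\begin{algorithm}[!t]
\caption{Heavy ball with sketched mass}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Input:} $f$, $\x_0$, $M_0\succ0$, $\Delta\ge1$, $\chi\ge1$, $p\in(0,1)$.
\FOR{epoch $=1,\ldots,S$}
\STATE Set $\w_0=0$ and empty the store.
\FOR{$k=0,\ldots,K-1$}
\STATE Let $M_k$ be $M_0$ plus the sum of the stored blocks.
\STATE Compute~\eqref{eq:sketch} at $(\x_k,\w_k,M_k)$.
\STATE Choose the full or short step $\tau_k$.
\STATE $\w_{k+1}=\w(\tau_k)$ and $\x_{k+1}=\x_k+\tau_k\w_{k+1}$.
\STATE Store $B_k=B(\tau_k)$.
\STATE Discard every stored $B_i$ with $\|\w_{k+1}\|_{B_i}>\eta$.
\ENDFOR
\STATE Replace $\x_0$ by the best of $\x_0,\ldots,\x_K$.
\ENDFOR
\STATE \textbf{Output:} $\x_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Long-step path-following}
Let $f_t(\x)=t\cc^\top\x+F(\x)$. Algorithm~\ref{alg:inner} closes a gap of order $n$ in $\tO(n)$ rounds. Algorithm~\ref{alg:outer} therefore increases $t$ by enough to open a gap of that order, subject to at most doubling it.

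\begin{algorithm}[!t]
\caption{Long-step path-following}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} $F$, $\nu$, $\cc$, $\x_0$, $\epsilon$, $p$.
\STATE $\Delta_0=\min\{n,\nu\}$, \ $\theta=\sqrt{\Delta_0/\nu}$, \ $t_0=1/(8\|\cc\|_{\x_0}^*)$.
\STATE $J=\lceil\log(16\nu/\epsilon)/\log(1+\theta)\rceil$.
\FOR{$j=0,\ldots,J-1$}
\STATE Set $t_{j+1}=(1+\theta)t_j$ and compute $\nabla^2F(\x_j)$.
\STATE Obtain $\x_{j+1}$ from Algorithm~\ref{alg:inner} with input
\STATE \quad $f_{t_{j+1}},\ \x_j,\ \nabla^2F(\x_j),\ 2\Delta_0,\ (22\Delta_0)^4,\ p/J$.
\ENDFOR
\STATE \textbf{Output:} $\x_J$.
\end{algorithmic}
\end{algorithm}

\section{Convergence results}\label{sec:results}
We begin with the guarantee for Algorithm~\ref{alg:inner}.
\begin{theorem}\label{thm:inner}
Let $f$ be self-concordant with positive definite Hessian and minimizer $\x^*$. Suppose that $f(\x_0)-f(\x^*)\le\Delta$ and that $M_0\preceq\beta\nabla^2f(\x^*)\preceq\chi M_0$ for some $\beta>0$. With probability at least $1-p$, Algorithm~\ref{alg:inner} returns $\x$ with $f(\x)-f(\x^*)\le1/12$. The number of rounds is
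\[
O\big((\Delta+n)\log(2\chi\Delta)\log(2\Delta)\,q\big)=\tO(\Delta+n).
\]
\end{theorem}
\begin{remark}
Sketches with about $d/\Delta$ columns thus give the $O(\Delta)$ iteration bound of the damped Newton method, up to logarithms. No decay of the Hessian spectrum is assumed. One may take $M_0=I$, since $\chi$ enters only logarithmically.
\end{remark}

The next theorem is our main upper bound.
\begin{theorem}\label{thm:outer}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg:outer} returns an $\epsilon$-solution with probability at least $1-p$. The number of rounds is
\[
O\Big((n+\sqrt{n\nu})\,\log\frac{\nu}{\epsilon}\,\log^2(2n)\,\log\frac{2dJ}{p}\Big).
\]
\end{theorem}

The term $n$ cannot be removed.
\begin{theorem}\label{thm:rand}
Let $d\ge4$ and $\nu\ge1$. Suppose a randomized method returns a $\frac12$-solution with probability at least $1/2$ on every instance satisfying Assumption~\ref{as:main}. Then it needs at least $n/4$ rounds in the worst case.
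\end{theorem}
\begin{remark}
For $b\le d/\nu$, Algorithm~\ref{alg:outer} is therefore optimal up to logarithms. It makes $\tO(d)$ queries in total, as cutting-plane methods do, and it makes them $b$ at a time.
\end{remark}

Our last theorem shows that randomness is essential.
\begin{theorem}\label{thm:det}
There is an absolute constant $C$ such that the following holds for $\nu\ge1$, $n\ge8$ and $b\ge C\nu^2\log d$. Suppose a deterministic method returns a $\frac12$-solution on every instance satisfying Assumption~\ref{as:main}. Then it needs at least
\[
\frac{n^{2/3}\sqrt\nu}{C\log n}
\]
rounds in the worst case.
\end{theorem}
\begin{remark}
Take $n=\nu$, $\epsilon=1/2$, and $b$ a large multiple of $\nu^2\log\nu$. Randomized methods need $O(\nu\log^4\nu)$ rounds, while deterministic ones need $\Omega(\nu^{7/6}/\log\nu)$. A Hessian can be assembled in $\lceil n\rceil$ rounds. The lower bound therefore covers all deterministic Shamanskii schedules, with or without acceleration, as well as deterministic quasi-Newton and column-refresh rules.
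\end{remark}

\section{Conclusions}\label{sec:concl}
Renewing a small random part of the curvature at every step reduces the cost of path-following from $\tO(n\sqrt\nu)$ to $\tO(n+\sqrt{n\nu})$ rounds, and no deterministic method achieves this in general. We have determined the randomized complexity up to logarithms only for $n\ge\nu$. Whether $\sqrt{n\nu}$ is optimal for smaller $n$ remains open, as does the deterministic complexity for small batches.

\section*{APPENDIX}
\subsection{Proof of Theorem~\ref{thm:inner}}
\begin{lemma}\label{lem:compare}
For all $\x,\y$ in the domain and all $\h$,
\[
\|\h\|_\y\le(8D(\x,\y)+3)\|\h\|_\x .
\]
\end{lemma}
\begin{proof}
Scale $\h$ so that $\|\h\|_\x=1/2$, and choose its sign so that $(\nabla f(\x)-\nabla f(\y))^\top\h\le0$. By~\eqref{eq:dikin},
\[
D(\x+\h,\y)\le D(\x,\y)+D(\x+\h,\x)\le D(\x,\y)+\tfrac14 .
\]
Then~\eqref{eq:lower} gives
\[
\|\h\|_\y\le\|\x+\h-\y\|_\y+\|\x-\y\|_\y\le4D(\x,\y)+\tfrac32,
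\]
which is the claim.
\end{proof}

\begin{lemma}\label{lem:sketch}
The matrix $\widehat H$ in~\eqref{eq:sketch} has rank at most $b+1$ and satisfies $0\preceq\widehat H\preceq H$ and $(H-\widehat H)\w=0$. If $p'\in(0,1)$ and $q\ge3\log_2(2d/p')$, then with probability at least $1-p'$ we have $\kappa>0$ and $H-\widehat H\preceq12\kappa M$.
\end{lemma}
\begin{proof}
The first claims follow from the identity
\begin{equation}\label{eq:nystrom}
\uu^\top(H-\widehat H)\uu=\min_{\y\in\operatorname{range}Z}\|\uu-\y\|_H^2 .
\end{equation}
For the last, choose coordinates in which $M=I$ and $H=\operatorname{diag}(H_1,H_2)$ is diagonal, with the $b$ largest eigenvalues in $H_1$. Let $\lambda$ be the $b$-th largest. Split $Y_0$ into its first $b$ rows $\Omega_1$ and the remaining rows $\Omega_2$.

By Markov's inequality, $\|\Omega_2\|^2\le2d^2/p'$ except with probability $p'/2$. The distance from a row of $\Omega_1$ to the span of the other rows is distributed as $|N(0,1)|$. Except with probability $p'/2$, all these distances are at least $p'/(2b)$, and then $\|\Omega_1^{-1}\|\le2b^{3/2}/p'$. When both bounds hold, $2^{-q}\|\Omega_2\Omega_1^{-1}\|\le1/2$.

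The range of $Z$ contains the $b$-dimensional space of vectors
\[
\y(\vv)=(\vv,\ H_2^q\Omega_2\Omega_1^{-1}H_1^{-q}\vv).
\]
Given a unit vector $\uu$, let $\vv$ be its component on the eigenvalues above $2\lambda$. The second part of $\y(\vv)$ has norm at most $1/2$. So $\uu-\y(\vv)$ has norm at most $3/2$ and is supported on eigenvalues at most $2\lambda$. By~\eqref{eq:nystrom}, $H-\widehat H\preceq\frac92\lambda I$.

For any $\y=\y(\vv)$, the component on the eigenvalues below $\lambda/2$ has norm at most $\|\y\|/2$. Hence $\y^\top\widehat H\y=\y^\top H\y\ge\frac38\lambda\|\y\|^2$. This gives $\kappa\ge\frac38\lambda$ and completes the proof.
\end{proof}

By a union bound, all $SK$ sketches satisfy Lemma~\ref{lem:sketch} with probability at least $1-p$. We assume this event and consider one epoch. Write $\g_k=\nabla f(\x_k)$ and $e_k=e(\tau_k)$.

\begin{lemma}\label{lem:energy}
All iterates lie in the domain, and
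\begin{multline*}
f(\x_{k+1})+\tfrac12\|\w_{k+1}\|^2_{M_k+B_k}\\
\le f(\x_k)+\tfrac12\|\w_k\|_{M_k}^2-\tfrac14e_k^2 .
\end{multline*}
\end{lemma}
\begin{proof}
Since $(H-\widehat H)\w_k=0$ and $12\kappa\tau_k^2\le1/4$,
\begin{align*}
\|\tau_k\w_{k+1}\|_H^2&=\tfrac14\|\w_{k+1}\|_{B_k}^2+\tau_k^2\|\w_{k+1}-\w_k\|^2_{H-\widehat H}\\
&\le e_k^2/4 .
\end{align*}
As $e_k\le\eta$, the point $\x_{k+1}$ is in the domain, and~\eqref{eq:dikin} gives $D(\x_{k+1},\x_k)\le e_k^2/4$. By~\eqref{eq:step},
\begin{equation}\label{eq:momentum}
\tau_k\g_k=M_k(\w_k-\w_{k+1})-B_k\w_{k+1}.
\end{equation}
Taking the inner product with $\w_{k+1}$ gives
\[
\tau_k\g_k^\top\w_{k+1}=\tfrac12\|\w_k\|_{M_k}^2-\tfrac12\|\w_{k+1}\|_{M_k+B_k}^2-\tfrac12e_k^2 .
\]
Adding the bound on $D(\x_{k+1},\x_k)$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:epoch}
If the gap at the start of an epoch lies in $[1/12,\Delta]$, then the epoch multiplies it by at most $6/7$.
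\end{lemma}
\begin{proof}
Write the gap as $7\delta$, so that $\delta\ge1/84\ge32\eta^2$. Suppose, to the contrary, that $f(\x_k)>f(\x_0)-\delta$ for all $k\le K$.

\emph{Step 1: energy.} Let $j(i)$ be the iteration in which $B_i$ is discarded, or $K-1$ if it never is. Put $\bar\w_i=\w_{j(i)+1}$. Discarding $B_i$ removes the energy $\frac12\|\bar\w_i\|_{B_i}^2$. Summing Lemma~\ref{lem:energy} therefore gives $\|\w_k\|_{M_k}^2\le2\delta$ for all $k\le K$, and
\begin{equation}\label{eq:budget}
\|\w_K\|_{M_0}^2+\sum_{i<K}\|\bar\w_i\|_{B_i}^2+\frac12\sum_{k<K}e_k^2\le2\delta .
\end{equation}
So there are at most $16\delta/\eta^2$ short steps and at most $2\delta/\eta^2$ discarded blocks.

A block $B_i$ present in $M_k$ has $\|\w_k\|_{B_i}\le\eta$ and $\|\w_{k+1}-\w_k\|_{B_i}\le e_k\le\eta$. The new block has $\|\w_{k+1}\|_{B_k}\le\eta$. Hence $\|\bar\w_i\|_{B_i}\le2\eta$ for all $i$.

\emph{Step 2: summation by parts.} Insert~\eqref{eq:momentum} into $\sum_k\tau_k\g_k^\top(\x_k-\x^*)$ and collect the terms that contain $B_i$. Since $\x_k=\x_i+\sum_{l=i}^{k-1}\tau_l\w_{l+1}$, they add up to
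\[
-\bar\w_i^\top B_i(\x_i-\x^*)+\sum_{l=i}^{j(i)-1}\tau_l(\w_{l+1}-\bar\w_i)^\top B_i\w_{l+1}.
\]
The same formula holds for $M_0$, with $i=0$, $j(i)=K-1$ and final velocity $\w_K$, because $\w_0=0$.

The $l$-th summand is at most $\tau_l(\frac32\|\w_{l+1}\|_{B_i}^2+\frac12\|\bar\w_i\|_{B_i}^2)$, and it occurs only when $B_i$ is present in $M_{l+1}$. By Step~1, its total over all blocks and $M_0$ is at most $4\delta\tau_l$.

Put $D_i=D(\x^*,\x_i)$. We have $B_i\preceq4\tau_i^2\nabla^2f(\x_i)$. Using~\eqref{eq:young} with $s=8\eta$ and then~\eqref{eq:lower}, we get
\begin{align*}
|\bar\w_i^\top B_i(\x_i-\x^*)|&\le4\eta\tau_i\|\x_i-\x^*\|_{\x_i}\\
&\le\tau_i(D_i/2+32\eta^2)\le\tau_i(D_i/2+\delta).
\end{align*}
On the other hand,
\[
\g_k^\top(\x_k-\x^*)=f(\x_k)-f(\x^*)+D_k\ge6\delta+D_k .
\]
Combining these bounds yields
\begin{equation}\label{eq:virial}
\sum_{k<K}\tau_k(\delta+D_k/2)\le\sqrt{2\delta}\,\|\x_0-\x^*\|_{M_0}.
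\end{equation}

\emph{Step 3: the mass stays bounded.} By~\eqref{eq:lower}, $\|\x_0-\x^*\|_{M_0}\le\sqrt\beta(2\Delta+\frac12)$. Since $\delta\ge1/84$, inequality~\eqref{eq:virial} gives $\sum_k\tau_k(8D_k+3)\le C\sqrt\beta\Delta^{3/2}$. By Lemma~\ref{lem:compare},
\[
\sum_kB_k\preceq4\sum_k\tau_k^2(8D_k+3)^2\nabla^2f(\x^*)\preceq C\chi\Delta^3M_0 .
\]
So the mass always lies between $M_0$ and $\Lambda M_0$, where $\Lambda=1+C\chi\Delta^3$.

\emph{Step 4: counting full steps.} The quantity $\log\det(M_0^{-1}M)$ starts at $0$ and never exceeds $d\log\Lambda$. Storing a block does not lower it. Discarding a block lowers it by at most $(b+1)\log\Lambda$. In a full step, $M_k^{-1}B_k$ has $b$ eigenvalues of size at least $1/12$, so it rises by at least $b\log(13/12)$. The number of full steps is thus at most
\[
\frac{(d+2(b+1)\delta/\eta^2)\log\Lambda}{b\log(13/12)}=O\big((n+\Delta)\log(2\chi\Delta)\big).
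\]
Together with the bound on short steps, this contradicts the choice of $K$ in~\eqref{eq:params}.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:inner}:} An epoch never increases the gap, and $(6/7)^S\Delta\le1/12$. Lemma~\ref{lem:epoch} therefore gives the stated accuracy. The method uses at most $S(K(q+2)+1)$ rounds.

\subsection{Proof of Theorem~\ref{thm:outer}}
Let $\bar\x(t)$ minimize $f_t$. Since $t\cc=-\nabla F(\bar\x(t))$, we have $t\|\cc\|^*_{\bar\x(t)}\le\sqrt\nu$ and
\[
-\tfrac{d}{dt}\cc^\top\bar\x(t)=(\|\cc\|_{\bar\x(t)}^*)^2\le\nu/t^2 .
\]
Write $\bar\x_j=\bar\x(t_j)$. Integration gives $\cc^\top\bar\x_j-c^*\le\nu/t_j$ and
\begin{multline}\label{eq:path}
D(\bar\x_j,\bar\x_{j+1})+D(\bar\x_{j+1},\bar\x_j)\\
=\theta t_j\cc^\top(\bar\x_j-\bar\x_{j+1})\le\nu\theta^2=\Delta_0 .
\end{multline}

We show by induction that $f_{t_j}(\x_j)-f_{t_j}(\bar\x_j)\le1/12$. For $j=0$ we have $\|\nabla f_{t_0}(\x_0)\|_{\x_0}^*\le1/4$, so~\eqref{eq:lower} and~\eqref{eq:young} bound the gap by $1/16$.

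Assume the claim for $j$. Since $\omega(1/2)>1/12$, we have $\|\x_j-\bar\x_j\|_{\bar\x_j}\le1/2$. Hence $t_j\cc^\top(\x_j-\bar\x_j)\le\sqrt\nu/2$, and by~\eqref{eq:path},
\[
f_{t_{j+1}}(\x_j)-f_{t_{j+1}}(\bar\x_{j+1})\le\tfrac1{12}+\tfrac12\theta\sqrt\nu+\Delta_0\le2\Delta_0 .
\]
By~\eqref{eq:dikin}, \eqref{eq:path} and Lemma~\ref{lem:compare}, the local norms at $\x_j$ and $\bar\x_{j+1}$ are within a factor $2(8\Delta_0+3)\le22\Delta_0$ of each other. So Theorem~\ref{thm:inner} applies with $\beta=(22\Delta_0)^2$ and $\chi=\beta^2$. It gives the claim for $j+1$, except with probability $p/J$.

It follows that
\[
\cc^\top\x_J-c^*\le2\nu/t_J\le\epsilon\|\cc\|_{\x_0}^*\le\epsilon(\cc^\top\x_0-c^*).
\]
The last step holds because $Q$ contains the open unit ball of $\|\cdot\|_{\x_0}$ around $\x_0$. Each phase takes $O(n\log^2(2n)\log(2dJ/p))$ rounds, including its Hessian, and $J=O((1+\sqrt{\nu/n})\log(\nu/\epsilon))$.

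\subsection{Proof of Theorem~\ref{thm:rand}}
Let $G\in\br^{(d-1)\times d}$ have independent standard Gaussian entries, and let $\uu$ be a unit null vector of $G$. For $\mu>0$ take
\[
F(\x)=-\log(1-\|G\x\|^2-\mu\|\x\|^2),
\]
with $\x_0=0$ and $\cc^\top\x=x_1$. This is a $1$-self-concordant barrier, and $c^*\le-|u_1|/\sqrt\mu$. A query $(\x,\h)$ can be answered from $G^\top G\x$ and $G^\top G\h$.

Suppose the method makes fewer than $d/4$ queries. The query vectors and the output then span at most $d-1$ dimensions. Orthonormalize them in order, and pad them to form $V=[\vv_1,\ldots,\vv_{d-1}]$. Condition on the random seed, and on $G\vv_l$ and $G^\top G\vv_l$ for $l<i$. These are adaptive linear measurements of $G$. They leave standard Gaussian the block of $G$ from $\{\vv_l\}_{l<i}^\perp$ to $\{G\vv_l\}_{l<i}^\perp$. So the distance from $G\vv_i$ to the span of its predecessors is a chi variable with $d-i$ degrees of freedom, independent of the past.

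Thus $|\det GV|$ is almost surely positive, and its law depends only on $d$. Also $\sigma_{\min}(GV)\ge|\det GV|/\|G\|^{d-2}$. So there is $s>0$, depending only on $d$, such that $\sigma_{\min}(GV)\ge s$ and $|u_1|\ge s$ with probability at least $3/4$. On this event a feasible output has norm at most $1/s$, so it is not a $\frac12$-solution if $\mu<s^4/4$. By averaging, the method fails with probability at least $3/4$ for some fixed $G$.

\subsection{Proof of Theorem~\ref{thm:det}}
The hard barrier consists of stages that must be solved in order. Each takes $\ell^3$ rounds, and about $\sqrt\nu/(\ell\log2\ell)$ stages fit in one barrier. Fix an integer $\ell\ge1$ and put
\[
N=\ell^3,\qquad m=N+2,\qquad\lambda=8\log(2N+2).
\]
Let $V_i\subset\br^m$ be the span of the first $i$ coordinate vectors. Call a function a \emph{chain} if, for $2\le i<m$, its gradient at every point of $V_i$ in its domain lies in $V_{i+1}$. Differentiating within $V_i$ shows that its Hessian at such a point maps $V_i$ into $V_{i+1}$.

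\begin{lemma}\label{lem:chain}
There are a self-concordant chain $P$, a linear form $v$ of norm at most $1$ in the first two coordinates, and a vector $\z^*$ with $v(\z^*)=1$, such that:
\begin{enumerate}
\item[(a)] $P(0)=0$, $\nabla P(0)=0$ and $\nabla^2P(0)\preceq I$;
\item[(b)] $v<2$ on $V_{m-1}\cap\operatorname{dom}P$;
\item[(c)] $P(t\z^*)+\|t\z^*\|\le C\lambda^2\ell^2t$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: an entropy chain.} For $\xi=(\xi_0,\ldots,\xi_N)$, let $s_i=N+i+N(\xi_i-\xi_0)$ and $a_i=s_{i-1}+1$. On the set where all $s_i>0$, define
\[
E(\xi)=\sum_{i=1}^N\big(a_i\log(a_i/s_i)-a_i+s_i\big).
\]
The $i$-th term is nonnegative. It vanishes, with its gradient, when $\xi_i=\xi_{i-1}$. Since $a_i\ge1$, the function $E$ tends to $+\infty$ at the boundary.

Along a direction $\h$, put $u_i=s_i'/s_i$ and $\tilde u_i=a_i'/a_i=(1-1/a_i)u_{i-1}$. Differentiation gives
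\begin{align*}
E''&=\textstyle\sum_ia_i(u_i-\tilde u_i)^2,\\
E'''&=-\textstyle\sum_ia_i(u_i-\tilde u_i)^2(\tilde u_i+2u_i).
\end{align*}
Now $u_i$ is the convex combination of $u_{i-1}$ and $a_i(u_i-\tilde u_i)$ with weights $1-1/a_i$ and $1/a_i$. So $u_i^2\le u_{i-1}^2+a_i(u_i-\tilde u_i)^2$. As $u_0=0$,
\begin{equation}\label{eq:entropy}
\max_iu_i^2\le E'',\qquad|E'''|\le3\max_i|u_i|\,E''.
\end{equation}
At the origin, $E''\le4N\|\h\|^2$.

\emph{Step 2: lowering the curvature at the origin.} Let
\begin{align*}
R(\xi)&=\ell\sum_{i=1}^N(\xi_i-\xi_{i-1})^2+\|\xi\|^2/\ell,\\
L(\xi)&=\frac1\lambda\log\Big(\frac1{N+1}\sum_{i=0}^N\cosh\lambda\xi_i\Big).
\end{align*}
Each $h_j^2$ exceeds the mean of the $h_i^2$ by at most
\[
\textstyle\sum_i|h_i^2-h_{i-1}^2|\le2\|\h\|\big(\sum_i(h_i-h_{i-1})^2\big)^{1/2}\le R(\h).
\]
That mean is also at most $R(\h)$, so $\|\h\|_\infty^2\le2R(\h)=R''$.

The function $L$ is convex and nonnegative, with $\|\xi\|_\infty-\frac18\le L\le\|\xi\|_\infty$. A third central moment is at most the range times the variance, so $|L'''|\le2\lambda\|\h\|_\infty L''$.

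Let $\Psi$ be the convex conjugate of the function $-\log\sigma+\sigma/16+\sigma^2/(32\ell^2)$ on $\sigma>0$. Conjugation preserves self-concordance~\cite{Nes18}, so $\Psi$ is self-concordant on $\br$. Its derivative $\sigma=\Psi'(s)>0$ solves
\[
s=-1/\sigma+1/16+\sigma/(16\ell^2).
\]
Hence $\Psi''\le\sigma^2$, $\Psi'(0)\le16$ and $\Psi'(3)\le64\ell^2$. Moreover, $\sigma\le\ell^2$ implies $s\le1/8$. Define
\[
W=L+E/\ell^2,\qquad G=R+\Psi(W)-\Psi(0).
\]
With $\sigma=\Psi'(W)$ we have
\begin{align*}
G''&=R''+\Psi''(W')^2+\sigma W'',\\
G'''&=\Psi'''(W')^3+3\Psi''W'W''+\sigma W'''.
\end{align*}
We claim that $\max_i|u_i|\le4\sqrt{G''}$. If $\sigma\ge\ell^2$, then $G''\ge E''$ and~\eqref{eq:entropy} applies. Otherwise $L\le W\le1/8$, so $\|\xi\|_\infty\le1/4$ and $s_i\ge N/2$. Then $|u_i|\le4\|\h\|_\infty\le4\sqrt{R''}$, which proves the claim.

The three terms of $G'''$ are therefore at most $2$, $3$ and $2\lambda$ times $(G'')^{3/2}$ in absolute value. So $G$ is self-concordant with constant $3\lambda$. It vanishes at the origin with its gradient, and
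\[
\nabla^2G(0)\preceq C\ell I,\qquad G(3\cdot\one)\le210\ell^2,
\]
where $\one$ is the all-ones vector. If $\xi_j=0$ for all $j>i$, the partial derivatives of $R$, $L$ and $E$ vanish for $j>i+1$. The same then holds for $G$.

\emph{Step 3: linear growth.} For $\alpha>-1/2$ and $\rho=1+\alpha$, let
\[
P_0(\alpha,\xi)=\rho\,G(\xi/\rho)+2\alpha-\log(1+2\alpha).
\]
Along a line, the first term has second derivative $\rho G''$ and third derivative $\rho G'''-3\rho'G''$. Here the derivatives of $G$ are taken in the direction $(\xi/\rho)'$. Since $\rho\ge1/2$ and $|\rho'|/\rho\le2|\alpha'|/(1+2\alpha)\le\sqrt{P_0''}$, the function $P_0$ is self-concordant with constant $C\lambda$. It is a chain in the coordinates $(\alpha,\xi_0,\ldots,\xi_N)$. It vanishes at the origin with its gradient, and $\nabla^2P_0(0)\preceq C\ell I$.

Let $v_0=\xi_0-2\alpha$. If $\xi_N=0$, the constraint $s_N>0$ at $\xi/\rho$ reads $\xi_0<2\rho$, that is, $v_0<2$. The vector $\z_0=(1,3\cdot\one)$ has $v_0(\z_0)=1$ and norm at most $C\ell^{3/2}$. Convexity of $G$ gives $P_0(t\z_0)\le212\ell^2t$.

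Finally, set $P(\z)=C\lambda^2P_0(\z/\gamma)$, $v(\z)=v_0(\z/\gamma)$ and $\z^*=\gamma\z_0$, where $\gamma$ is a large enough constant multiple of $\lambda\sqrt\ell$.
\end{proof}

The next lemma couples the chain to a scalar $g$. While $g\ge1$, the chain is invisible near $\z=0$.

\begin{lemma}\label{lem:gate}
There are absolute constants $A\ge1$ and $r>0$, and a function $\Theta(g,\z)$ on $\{\z\in\operatorname{dom}P,\ g+v(\z)>0\}$, with the following properties. It is self-concordant with an absolute constant, and is a chain in $\z$ for each $g$. For $g\ge1$ and $\|\z\|\le r$,
\begin{equation}\label{eq:hidden}
\Theta(g,\z)=-\log g+\vartheta(g)+A\|\z\|^2,
\end{equation}
where $\vartheta\ge0$, $\vartheta''\ge0$ and $|\vartheta'|\le C$. For $g\le0$,
\begin{equation}\label{eq:open}
\Theta(g,\z)\le P(\z)-\log(g+v(\z))+C(\|\z\|+|g|).
\end{equation}
\end{lemma}
\begin{proof}
In any dimension, let $\Gamma_0$ be the conjugate of $-\log(1-\|\cdot\|^2)$. Explicitly,
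\[
\Gamma_0(\z)=\varrho-1-\log\tfrac{1+\varrho}{2},\qquad\varrho=\sqrt{1+\|\z\|^2}.
\]
It is self-concordant, with $0\le\Gamma_0\le\|\z\|$ and $\nabla^2\Gamma_0\succeq I/(2\varrho^2)$.

The difference $\Gamma_0-\|\z\|^2/4$ is a smooth function of $\|\z\|^2$ of order $\|\z\|^4$. Multiply it by a radial cutoff that equals $1$ for $\|\z\|\le r$ and $0$ for $\|\z\|\ge2r$, and subtract the product from $\Gamma_0$. This changes second derivatives by $O(r^2)$ and third derivatives by $O(r)$. For a small absolute $r\le1/8$, the result $\Gamma$ is radial and self-concordant with an absolute constant. It equals $\|\z\|^2/4$ for $\|\z\|\le r$, and satisfies $0\le\Gamma\le\|\z\|$ and $\nabla^2\Gamma\succeq I/(4\varrho^2)$.

Let $\zeta_1$ be a fixed smooth function equal to $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$. Let $\zeta_2$ be one equal to $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define $\Theta=\Theta_0-\Xi$, where
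\begin{align*}
\Theta_0&=P(\z)-\log(g+v(\z))+4A\,\Gamma(\z)+4A\,\Gamma(g),\\
\Xi&=\zeta_1(\|\z\|)\zeta_2(g)\big[P(\z)-\log(1+v(\z)/g)\big].
\end{align*}
Here $\Xi$ is zero outside $\{\|\z\|\le\frac14,\ g\ge\frac12\}$. On that set $|v/g|\le1/2$. Also $P$ and its first three derivatives are bounded there by an absolute constant, by Lemma~\ref{lem:chain}(a) and~\eqref{eq:dikin}.

Along a line through that set, put $\pi=\|\z'\|+|g'|/g$. Then $|\Xi''|\le C\pi^2$ and $|\Xi'''|\le C\pi^3$, while $\Theta_0''\ge A\pi^2/C$. For a large absolute $A$ we get $\Theta''\ge\Theta_0''/2$ and $|\Theta'''|\le C(\Theta'')^{3/2}$.

The function $\Theta$ depends on $\z$ only through $P(\z)$, $v(\z)$ and $\|\z\|^2$, so it is a chain. Formulas~\eqref{eq:hidden} and~\eqref{eq:open} hold with $\vartheta=4A\Gamma$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:det}:} Take $\ell=\lfloor(n/8)^{1/3}\rfloor$ and $T=\lfloor\sqrt\nu/(C_1\lambda\ell)\rfloor$, with $C_1$ a large absolute constant. If $T=0$, the claimed bound follows from Theorem~\ref{thm:rand}. So let $T\ge1$. We show that at least $TN$ rounds are needed, which is $\Omega(n^{2/3}\sqrt\nu/\log n)$.

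\emph{The barrier.} Write points as $(y,\x)\in\br\times\br^{d-1}$. Let $U_1,\ldots,U_T\in\br^{(d-1)\times m}$ have jointly orthonormal columns, and put $\z_j=U_j^\top\x$ and $g_j=3j-y$. Consider
\begin{equation}\label{eq:phi}
\Phi_0=A\|\x\|^2+\sum_{j=1}^T\big(\Theta(g_j,\z_j)-A\|\z_j\|^2\big).
\end{equation}
This is a convex quadratic plus the functions $\Theta(g_j,\z_j)$, so it is self-concordant with an absolute constant. By~\eqref{eq:hidden}, its tangent plane at the origin is independent of $\x$ and of the $U_j$, and has slope $O(T)$ in $y$. Subtract this plane and multiply by an absolute constant at least $1$. This gives a self-concordant function $\Phi\ge0$ with $\Phi(0)=0$. Define
\[
Q=\{\Phi<\nu-1\},\qquad F=-\nu\log(\nu-1-\Phi).
\]
The Hessian $\nabla^2\Phi(0)$ is positive definite and block diagonal, and its $\x$-block is at least $I$. By~\eqref{eq:lower}, $Q$ is bounded and $\|\x\|\le3\nu$ on $Q$.

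To check that $F$ is a $\nu$-self-concordant barrier, put $\sigma=\nu-1-\Phi$, $a=|\Phi'|/\sigma$ and $s=\Phi''/\sigma$. Then $F''=\nu(a^2+s)\ge(F')^2/\nu$. By the Cauchy--Schwarz inequality and $1+\sigma\le\nu$,
\begin{align*}
|F'''|&\le2\nu\big(a^3+\tfrac32as+\sqrt\sigma s^{3/2}\big)\\
&\le2\nu\sqrt{1+\sigma}\,(a^2+s)^{3/2}\le2(F'')^{3/2}.
\end{align*}
The origin is the analytic center. We start there and take the objective $-y$.

Consider the point $y=10T$, $\x=10T\sum_jU_j\z^*$. There $g_j<0$ and $g_j+v(\z_j)=3j$, so the logarithms in~\eqref{eq:open} cancel those in $\Phi_0(0)$. By Lemma~\ref{lem:chain}(c), $\Phi\le CT^2\lambda^2\ell^2<\nu-1$ if $C_1$ is large. Hence $c^*\le-10T$, and every $\frac12$-solution has $y\ge5T$.

\emph{The adversary.} Divide the first $TN$ rounds into $T$ stages of $N$ rounds. At the start of stage $j$, fix the first two columns of $U_j$. In round $l$ of that stage, fix column $l+2$ after receiving the queries. Each new column is a unit vector $\uu$ such that:
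\begin{enumerate}
\item[(i)] $\uu$ is orthogonal to all earlier columns, and to the $\x$-parts of all points and directions queried so far in this stage;
\item[(ii)] $|\uu^\top\x|<r/\sqrt m$ for every point queried so far, in any stage, with $\|\x\|\le3\nu$.
\end{enumerate}
Such a vector exists. Condition (i) imposes at most $Tm+2bN\le d/2$ equations, so it leaves a subspace of dimension at least $d/4$. By concentration on the sphere, a uniform unit vector in that subspace violates one given inequality in (ii) with probability at most $2\exp(-dr^2/(72\nu^2m))$. There are at most $TNb\le d^2$ inequalities, and $d/m\ge b\ge C\nu^2\log d$. A union bound applies.

\emph{Consistency.} We check that the answer to a query in round $l$ of stage $j$ is determined by the columns already fixed. If $\|\x\|>3\nu$, the point is infeasible, so assume otherwise. By (i), $\z_j\in V_{l+1}\subset V_{m-1}$, and $\z_1,\ldots,\z_j$ are determined. If $(g_i,\z_i)\notin\operatorname{dom}\Theta$ for some $i\le j$, the point is again infeasible.

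Otherwise, Lemma~\ref{lem:chain}(b) gives $g_j>-2$, that is,
\begin{equation}\label{eq:stall}
y<3j+2 .
\end{equation}
For every $i>j$ we then have $g_i>1$, and $\|\z_i\|<r$ by (ii). By~\eqref{eq:hidden}, near the queried point the terms of~\eqref{eq:phi} with $i>j$ are fixed functions of $y$. In term $j$, both the point and the direction have their $\z_j$-parts in $V_{l+1}$. By the chain property, its gradient and Hessian-vector product involve only the first $l+2$ columns of $U_j$. So the answer for $\Phi$ is determined. Feasibility and the answer for $F$ follow from it.

\emph{Conclusion.} Suppose the method stops within $TN-1$ rounds. Treat its output as a query in one more round, and complete the remaining columns by the same rules. All answers agree with the resulting barrier. The output is either infeasible or satisfies~\eqref{eq:stall}, in which case $y<3T+2\le5T$. In neither case is it a $\frac12$-solution.

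\end{document}
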